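\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{\LARGE\bf On admissible periods in the stabilization of nonlinear systems with drift by oscillating feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local exponential stabilization of an equilibrium of a control-affine system with drift. The controls are trigonometric polynomials whose coefficients depend continuously on the state and are updated once per period. The system satisfies a Lie algebra rank condition of arbitrary order, but need not be small-time locally controllable. For any prescribed period and decay rate, we give a necessary and sufficient condition for the existence of a homogeneous stabilizer of this kind. It consists of finitely many boundary value problems for the homogeneous approximation of the system. If there are two independent inputs or at least five states, we also determine exactly when this approximation is stabilizable by an arbitrary continuous feedback of the given period, and show that the original system is then stabilizable too. The examples include a gyrostat with one control torque and a system whose admissible periods form an explicit union of intervals.
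\end{abstract}

\section{INTRODUCTION}

Many underactuated mechanical systems are modelled by equations
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in D\subset\R^n,\quad u\in\R^m,\quad f_0(0)=0,
\end{equation}
whose linearization at the origin is not stabilizable. Continuous time-invariant stabilizers are often ruled out by Brockett's condition~\cite{Bro83}, which leads one to time-periodic feedback.

For driftless systems, exponential stabilizers are available for brackets of any length~\cite{MPS99,MS99,GZ24}, and practical hyperexponential convergence was obtained in~\cite{GHZ26}. For systems with drift, Coron's theorem~\cite{Cor95,Cor07} provides finite-time stabilizers of any period when $n\notin\{2,3\}$, under a rank condition and continuous reachability in small time. The latter implies small-time local controllability (STLC); see~\cite{Sus87,BM26} for sufficient conditions for STLC. Without STLC, certain systems with a quadratic structure were stabilized in~\cite{CR17,CRX17}, with a period long enough to reduce the uncontrollable component within it. Asymptotically controllable homogeneous systems admit sampled stabilizers~\cite{Gru00}, but these may be discontinuous.

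Our starting point is the work of Zuyev and Grushkovskaya~\cite{ZG19}. They use trigonometric polynomials of period $\eps$ with continuous state-dependent coefficients, sampled once per period. Their Propositions~1 and~2 assert local convergence for small $\eps$ when $\R^n$ is spanned by the $f_i$ together with either brackets $[f_l,f_0]$ or brackets $[f_{l_1},[f_{l_2},f_0]]$, under additional vanishing assumptions. Conditions for their general rank condition of length three are left open.

The purpose of this paper is to decide, for brackets of any length and for \emph{each given} $\eps$, whether a stabilizer of this type exists. Theorem~\ref{T1} answers this question for homogeneous feedback and every decay rate. Theorem~\ref{T2} answers it for arbitrary continuous feedback, at the level of the homogeneous approximation, if $n\ge5$ or there are two independent inputs. Neither theorem requires STLC, and the period may be much shorter than the time needed to reduce the state. We do not know of an earlier characterization of admissible periods. Under the hypotheses of~\cite[Propositions~1, 2]{ZG19}, every period and every exponential rate turn out to be attainable. Unlike the controls of~\cite{ZG19}, ours are not given in closed form. Classical (unsampled) solutions and the case $f_0(0)\ne0$ are not treated.

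Several ingredients are known. The use of trajectories with controllable linearization is Coron's return method~\cite{Cor07}. Slow motion along a path of special solutions is in the spirit of quasi-static deformation~\cite{CT04}. Our necessity proof is a discrete-time relative of the degree arguments in~\cite{Bro83,SA96a}. The main new step is a feedback that stores a parameter in an actuated coordinate and uses it to move in both directions along a path of self-similar trajectories.

Section~2 contains the control design and the stabilizability criteria, and Section~3 contains examples. The auxiliary lemmas below are proved in the Appendix.

\subsection{Notations, definitions, and auxiliary results}

Let $D$ be a neighborhood of $0$ and $f_0,\dots,f_m\in C^r(D;\R^n)$, $r\ge1$. Put $A=\frac{\partial f_0}{\partial x}(0)$, $B=(f_1(0),\dots,f_m(0))$, and $[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$. Brackets are computed from the Taylor polynomials of degree $r$ of the $f_i$. Let $V_0=\{0\}$, and let $V_k$ be spanned by the values at $0$ of the brackets of length at most $k$ of the fields
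$$
g_{ij}=\operatorname{ad}_{f_0}^jf_i,\qquad 1\le i\le m,\quad j\ge0.
$$
\emph{Throughout the paper we assume the rank condition}
\begin{equation}\label{rank}
V_r=\R^n.
\end{equation}
The rank conditions of~\cite{ZG19} imply~\eqref{rank} with $r\le3$. Since $[f_0,g](0)=-Ag(0)$, each $V_k$ is $A$-invariant. Let $A_k$ be the map induced by $A$ on $V_k/V_{k-1}$, and let $n_k\ge0$ be the dimension of this space. Note that $V_1$ is the controllable subspace of $(A,B)$.

For $z=(z_1,\dots,z_r)$ with $z_k\in\R^{n_k}$ and for $s\in\R$, we write
$$
\delta_sz=(sz_1,s^2z_2,\dots,s^rz_r),\qquad \rho(z)=\max_k\|z_k\|^{1/k}.
$$
The first lemma is a version of the homogeneous approximation~\cite{Her91,Bel96}.

\begin{lemma}\label{Lcoord}
There are local coordinates $x=(x_1,\dots,x_r)$, $x_k\in\R^{n_k}$, in which $V_k=\{x:x_j=0\text{ for }j>k\}$ and, locally uniformly as $s\to0^+$,
\begin{equation}\label{limit}
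\delta_s^{-1}f_0(\delta_sz)\to F_0(z),\qquad s\,\delta_s^{-1}f_i(\delta_sz)\to F_i(z),\quad 1\le i\le m.
\end{equation}
The system $\dot z=F_0(z)+\sum u_iF_i(z)$ has the form
\begin{equation}\label{pp}
\dot z_k=A_kz_k+Q_k(z_1,\dots,z_{k-1},u),\qquad k=1,\dots,r,
\end{equation}
with polynomials satisfying $Q_k(\delta_sz,su)=s^kQ_k(z,u)$. If $g$ is a bracket of length $k\le r$ of the $g_{ij}$, then the same bracket formed from the $F_i$ has zero blocks of index less than $k$, and its $k$-th block is the constant class of $g(0)$ in $V_k/V_{k-1}$. In particular, these brackets span $\R^n$ at every point.
\end{lemma}

We fix any such coordinates and call~\eqref{pp} the \emph{principal part} of~\eqref{sys}. If $(z,u)$ solves~\eqref{pp}, then so does $(\delta_sz,su)$ for every real $s$.

\begin{definition}
A \emph{feedback} is a continuous function $h(t,x)\in\R^m$ that is $\eps$-periodic in $t$. As in~\cite{ZG19}, its \emph{$\pi_\eps$-solutions} are obtained by applying $u(t)=h(t,x(j\eps))$ on $[j\eps,(j+1)\eps)$, $j=0,1,\dots$ The feedback is \emph{homogeneous} if $h(t,\delta_sx)=sh(t,x)$ for $s>0$. It is \emph{trigonometric} if
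$$
h(t,x)=\sum_{j=0}^N\Big(a_j(x)\cos\frac{2\pi jt}{\eps}+b_j(x)\sin\frac{2\pi jt}{\eps}\Big)
$$
with continuous coefficients of order $O(\rho(x))$.
\end{definition}

\begin{definition}
Let $\lambda\ge0$. A feedback is an \emph{$(\eps,\lambda)$-stabilizer} if there are $C>0$ and $\lambda'>\lambda$ such that all $\pi_\eps$-solutions starting near $0$ exist for $t\ge0$ and satisfy
$$
\rho(x(t))\le Ce^{-\lambda't}\rho(x(0)).
$$
\end{definition}

This is exponential stability with respect to a homogeneous norm, as in~\cite{MM97}. It implies $\|x(t)\|\le C'e^{-\lambda't}\|x(0)\|^{1/r}$.

Let $G_T(z,u)$ be the state of~\eqref{pp} at time $T$ for the initial state $z$ and the control $u\in L^1(0,T)$, and put $G=G_\eps$. Integrating~\eqref{pp} block by block shows that $G_T$ is everywhere defined, smooth, Lipschitz on bounded sets, and polynomial in $z$.

A pair $(z,u)$, or its trajectory, is \emph{regular} if $\partial G_T/\partial u$ is onto, that is, if the linearization along the trajectory is controllable. Regularity is an open property, and regularity on a subinterval implies regularity. A control is \emph{universal} if it forms a regular pair with every $z$; this notion is due to Sontag~\cite{Son92}. By scaling, nonzero multiples of a universal control are universal.

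\begin{lemma}\label{Luniv}
For each $\tau>0$ there is a universal control $w$ on $[0,\tau]$ with $\|w(t)\|\le1$.
\end{lemma}

\begin{lemma}\label{Lcorr}
Let $(z_\alpha,u_\alpha)$ be regular pairs depending continuously on $\alpha$ in a compact metric space, and let $z'_\alpha=G_T(z_\alpha,u_\alpha)$. Then there are $\eta>0$ and a continuous map $U(\alpha,z,z')\in L^1(0,T)$, defined for $\|z-z_\alpha\|\le\eta$ and $\|z'-z'_\alpha\|\le\eta$, such that $(z,U)$ is regular, $G_T(z,U)=z'$, and $U(\alpha,z_\alpha,z_\alpha')=u_\alpha$.
\end{lemma}

\begin{lemma}\label{Ldeg}
Let $\sigma>0$, let $\Omega\subset\R^n$ be open and bounded, and let $\kappa:\overline\Omega\to L^1(0,T)$ be continuous. Suppose that $z-\delta_\sigma^{-1}G_T(z,\kappa(z))$ does not vanish on $\partial\Omega$ and has nonzero degree on $\Omega$. Then, for any finite partition of $[0,T]$, system~\eqref{pp} has a trajectory with $z(T)=\delta_\sigma z(0)$ that is regular on each interval of the partition.
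\end{lemma}

\section{Main results}

Our criteria are expressed in terms of the set
$$
\Sigma_\eps=\{\sigma>0:\ \text{\eqref{pp} has a regular trajectory on $[0,\eps]$ with }z(\eps)=\delta_\sigma z(0)\}.
$$
Proposition~\ref{Pbr} below shows that $\sigma\in\Sigma_\eps$ unless $\sigma^k$ is an eigenvalue of $e^{\eps A_k}$ for some even $k$. Hence only finitely many numbers need to be examined. We first describe the control design, then apply it to homogeneous and to general feedback, and finally derive computable conditions.

\subsection{Control design}

Fix $\Lambda>1$. For $\theta\ge0$, a \emph{$\theta$-profile} is a pair of continuous functions $c(s)\in\R^n$ and $u(s)\in L^1(0,\eps)$ of $s>0$, invariant under $s\mapsto\Lambda s$, such that
\begin{equation}\label{profile}
G\big(\delta_\theta c(\theta s),u(s)\big)=c(s)\qquad\text{for all }s>0.
\end{equation}
For $\theta=0$ the first argument of $G$ is read as $0$. Equation~\eqref{profile} says that the control $su(s)$ takes $\delta_{\theta s}c(\theta s)$ to $\delta_sc(s)$. Thus the amplitude is divided by $\theta$ in one period.

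A profile is \emph{regular} if all the pairs in~\eqref{profile} are regular, and \emph{constant} if it does not depend on $s$. For $\theta>0$, a regular constant $\theta$-profile exists exactly when $1/\theta\in\Sigma_\eps$.

Profiles with small $\theta$ can be entered from any state, while those with $\theta>1$ lead to the origin. We therefore join the two kinds by a path. Define the finite sets
$$
\begin{aligned}
\Theta_0&=\{\theta>0:\ \theta^ke^{\eps A_k}\text{ has the eigenvalue $1$ for some }k\},\\
\Theta_1&=\{\theta>0:\ \theta^ke^{\eps A_k}\text{ has an eigenvalue of modulus $1$ for some }k\}.
\end{aligned}
$$

\begin{lemma}\label{Lpath}
Let $\theta_*>0$. If a regular $\theta$-profile exists for each $\theta\in\Theta_1\cap(0,\theta_*]$, then there is a family of regular $\theta$-profiles $(c(\theta,s),u(\theta,s))$, $0\le\theta\le\theta_*$, continuous in $(\theta,s)$. If a regular constant $\theta$-profile exists for each $\theta\in\Theta_0\cap(0,\theta_*]$, then there is such a family consisting of constant profiles.
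\end{lemma}

\begin{proof}
Call $\theta$ critical if it belongs to $\Theta_1$, or to $\Theta_0$ in the constant case. The $k$-th block of~\eqref{profile} reads
$$
c_k(s)=Ec_k(\theta s)+g(s),\qquad E=\theta^ke^{\eps A_k},
$$
where $g(s)$ is determined by $u(s)$ and the preceding blocks of $\delta_\theta c(\theta s)$. For $\theta\notin\Theta_1$, let $\Pi_-$ and $\Pi_+$ be the spectral projections of $E$ for the inside and the outside of the unit circle. The only bounded solution is
$$
c_k(s)=\sum_{j\ge0}E^j\Pi_-g(\theta^js)-\sum_{j\ge1}E^{-j}\Pi_+g(\theta^{-j}s),
$$
which reduces to $g(s)$ at $\theta=0$. The series converge locally uniformly in $\theta$. In the constant case we use $c_k=(I-E)^{-1}g$ instead. So at noncritical $\theta$ a continuous $u(\theta,s)$ determines a unique continuous $c(\theta,s)$. On compact sets of noncritical $\theta$, uniformly small changes of $u$ cause uniformly small changes of $c$.

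Surround the critical values in $[0,\theta_*]$ by small disjoint compact intervals $I_j$, which are neighborhoods of them in $[0,\theta_*]$. On $I_j$, keep the function $c(s)$ of the given profile and correct its control by Lemma~\ref{Lcorr}. This gives regular profiles for all $\theta\in I_j$. Extend $u$ continuously to $[0,\theta_*]$, linearly in $\theta$ on the remaining intervals, and let it determine $c$ there.

To obtain regularity everywhere, take a continuous $\chi(\theta)\in[0,1]$ that vanishes near the critical values and equals $1$ outside $\bigcup I_j$. On the time interval $[0,\tau]$, replace $u$ by $(1-\chi)u+\chi w$, with $w$ from Lemma~\ref{Luniv}, and recompute $c$ at noncritical $\theta$. The controls form a compact subset of $L^1$, so the changes of $u$ and $c$ tend uniformly to zero with $\tau$. For small $\tau$ the profiles remain regular on $\bigcup I_j$. Elsewhere they are regular because their controls begin with $w$.
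\end{proof}

\begin{lemma}\label{Ldesign}
Suppose that a family as in Lemma~\ref{Lpath} exists with $\theta_*>e^{\lambda\eps}$, $\lambda\ge0$, and that one of the following holds:
$$
\text{\rm(i) the profiles are constant;}\qquad \text{\rm(ii) }n\ge5;\qquad \text{\rm(iii) }\operatorname{rank}B\ge2.
$$
Then there is a trigonometric feedback that is an $(\eps,\lambda)$-stabilizer for every system with principal part~\eqref{pp}. In case {\rm(i)} it is homogeneous.
\end{lemma}

\begin{proof}
In Steps 1--4 we work with~\eqref{pp} and allow instantaneous \emph{jumps} $z\mapsto e^{aF_i}z$, $i\ge1$, at both ends of the period. Step~5 removes them.

\emph{Step 1: coordinates.} Let $\nu=1$ in cases (i), (ii) and $\nu=2$ in case (iii). By~\eqref{rank}, $B\ne0$, so we may assume that $f_1(0),\dots,f_\nu(0)$ are independent. Choose linear forms $\ell_1,\dots,\ell_\nu$ in $z_1$ dual to these vectors, and let $Y\subset\R^n$ be their common kernel. Each $z$ can be written uniquely as
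$$
z=e^{\xi_1F_1}\cdots e^{\xi_\nu F_\nu}y,\qquad \xi_i=\ell_i(z),\quad y\in Y.
$$
We write $z=(\xi,y)$. This change of variables and its inverse are polynomial, and $\delta_s(\xi,y)=(s\xi,\delta_sy)$. Two points with the same $y$ are joined by $2\nu$ jumps whose lengths are, up to sign, their $\xi$-coordinates. So $\xi$ can be overwritten at will. Write $c=(\hat\xi,\hat y)$.

Suppose that, in case (i), $\hat y(\theta)=0$ for some $\theta$. Put $s=K\rho(y)$ with a large constant $K$ and jump to $(s\theta\hat\xi(\theta),y)$. By Lemma~\ref{Lcorr} and scaling, a continuous homogeneous choice of control leads to $(s\hat\xi(\theta),0)$, and we jump to $0$. The one-period map is then $P\equiv0$, and we pass to Step~5. From now on, $\hat y$ has no zeros in case (i).

\emph{Step 2: amplitude and phase.} In cases (i) and (ii) we construct a continuous function $S>0$ on $[0,\theta_*]\times(Y\setminus\{0\})$ with
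$$
S(\theta,\delta_\Lambda y)=\Lambda S(\theta,y),\qquad S\big(\theta,\delta_s\hat y(\theta,s)\big)=s.
$$
In case (i), take $S=\rho(y)/\rho(\hat y(\theta))$.

In case (ii), $\dim Y\ge4$. After a small perturbation, $\hat y$ is smooth and has no zeros. The maps $s\mapsto\delta_s\hat y(\theta,s)$ then form a one-parameter family of closed curves in the compact manifold $\mathcal Y=(Y\setminus\{0\})/\delta_\Lambda$. Since $\dim\mathcal Y\ge4$, a further small perturbation makes all these curves embedded, by general position. Lemma~\ref{Lcorr} restores~\eqref{profile} and regularity. Now $\ln(S/\rho)$ is prescribed on an embedded compact annulus in $[0,\theta_*]\times\mathcal Y$, and Tietze's theorem extends it.

Put $M=\max(\rho/S)$ if $\nu=1$, and $M=1+\max\rho(\hat y)$ if $\nu=2$. Let $[\,\cdot\,]$ denote the projection of $\R$ onto $[\theta_0,\theta_*]$, where $\theta_0>0$ is chosen below. Define the \emph{amplitude} $s$ and the \emph{phase} $\theta$ of a state $(\xi,y)$ by
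$$
\begin{aligned}
\nu=1:&\qquad \theta=[\xi_1/\rho(y)],\quad s=S(\theta,y)\quad(s=0\text{ if }y=0),\\
\nu=2:&\qquad s=\max\{\xi_2,\rho(y)/M\},\quad \theta=[\xi_1/s].
\end{aligned}
$$
The amplitude is continuous, and the phase is defined and continuous where $s>0$. In both cases $\rho(\hat y)\le M$ and $\rho(y)\le Ms\le C\rho(z)$.

\emph{Step 3: the control.} Lemma~\ref{Lcorr}, applied to the whole family $0\le\theta\le\theta_*$, gives $\eta>0$ and a continuous control $U(\theta,s,y,y')$, invariant under $s\mapsto\Lambda s$. It steers $(\theta\hat\xi(\theta,\theta s),y)$ to $(\hat\xi(\theta,s),y')$ whenever
$$
\|y-\delta_\theta\hat y(\theta,\theta s)\|\le\eta,\qquad \|y'-\hat y(\theta,s)\|\le\eta.
$$
Neither $M$ nor $\eta$ depends on $\theta_0$. Choose $\theta_0\in(0,\theta_*)$ so that $\|\delta_{\theta_0}y\|\le\eta/4$ for $\rho(y)\le M$. Choose $\Delta>0$ so that $\|\hat y(\theta',s)-\hat y(\theta,s)\|\le\eta$ for $|\theta'-\theta|\le\Delta$.

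For a state with amplitude $s>0$ and phase $\theta$, put
\begin{equation}\label{rule}
\begin{gathered}
d=\|\delta_{\theta/s}y-\delta_\theta\hat y(\theta,s)\|,\qquad s^+=s/\theta,\\
\theta^+=\big[\theta+\Delta-2\Delta\min\{1,2d/\eta\}\big].
\end{gathered}
\end{equation}
Jump to $(s\hat\xi(\theta,s),y)$. If $d\le\eta$, apply the control
\begin{equation}\label{control}
s^+\min\{1,2-2d/\eta\}\;U\big(\theta,s^+,\delta_{\theta/s}y,\hat y(\theta^+,s^+)\big),
\end{equation}
and if $d>\eta$, apply the zero control. Let $y^+$ be the resulting $y$-component. Finally, jump to $P(z)=(\xi^+,y^+)$, where
$$
\begin{aligned}
\nu=1:&\qquad \xi_1^+=\theta^+\rho(y^+),\\
\nu=2:&\qquad \xi_2^+=\max\{s^+,\rho(y^+)/M\},\quad \xi_1^+=\theta^+\xi_2^+.
\end{aligned}
$$
If $s=0$, then $y=0$; we jump to $0$ and stay there.

The control, the vector $s\hat\xi$, and $\rho(P(z))$ are $O(s)$. Hence the control, the lengths of all jumps, and $P$ are continuous on $\R^n$. Replacing $z$ by $\delta_\Lambda z$ multiplies the control and the jump lengths by $\Lambda$. In case (i) this holds for every positive factor.

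\emph{Step 4: convergence.} Either $P(z)=0$, or $P(z)$ has phase $\theta^+$. There are two possibilities.

If $d\le\eta/2$, then~\eqref{control} gives $y^+=\delta_{s^+}\hat y(\theta^+,s^+)$. The new state has amplitude $s^+$ and $d=0$. From then on $d$ remains zero, and the phase increases by $\Delta$ per period until it stops at $\theta_*$.

If $d>\eta/2$, then $\theta^+=[\theta-\Delta]$. At phase $\theta_0$ we always have $d\le\eta/2$, by the choice of $\theta_0$. So this possibility occurs at most $J=\lceil\theta_*/\Delta\rceil$ times.

After $2J+1$ periods, therefore, either the state is zero or its amplitude is divided by $\theta_*$ in every further period. Since $\rho(P(z))\le Cs\le C'\rho(z)$, we obtain
\begin{equation}\label{ideal}
\rho(P^j(z))\le C''\theta_*^{-j}\rho(z),\qquad j\ge0.
\end{equation}

\emph{Step 5: trigonometric controls for the original system.} Choose $q$ with $1/\theta_*<q<e^{-\lambda\eps}$, and an integer $L$ with $C''\theta_*^{-L}\le q^L/2$. There is an $\alpha>0$ such that any map $\widetilde P$ satisfying
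\begin{equation}\label{close}
\rho\big(\widetilde P(x)-P(x)\big)\le\alpha\rho(x)\quad\text{near }0
\end{equation}
also satisfies $\rho(\widetilde P^L(x))\le q^L\rho(x)$ near $0$. Indeed, conjugation by powers of $\delta_\Lambda$ preserves $P$ and~\eqref{close}. It reduces the claim to the compact set $\mathcal A=\{1\le\rho\le\Lambda\}$, where it follows from~\eqref{ideal} and the uniform continuity of $P$ on bounded sets.

Replace each jump $e^{aF_i}$ by the control $u_i=a/\tau$, with the other inputs zero, on an interval of length $\tau$ near the corresponding end of the period. Keep the old control in between. As $\tau\to0$, the endpoint tends to $P(z)$ uniformly on $\mathcal A$. Fix a small $\tau$ and replace the control by its Fej\'er mean of a high order $N$. Fej\'er means converge uniformly on compact subsets of $L^1$, so the endpoint remains as close to $P$ on $\mathcal A$ as we wish.

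Both operations are linear and continuous in the control and the jump lengths. They yield a trigonometric feedback $h$ with $h(t,\delta_\Lambda x)=\Lambda h(t,x)$, which is homogeneous in case (i).

Apply $h$ to any system with principal part~\eqref{pp}. Consider the initial states $\delta_sz$ with $z\in\mathcal A$ and $s=\Lambda^{-j}$. By~\eqref{limit} and Gronwall's inequality, the rescaled solutions $\delta_s^{-1}x(t)$ tend to the solutions of~\eqref{pp} as $j\to\infty$, uniformly in $z$ and $t\in[0,\eps]$. Hence the one-period map $\widetilde P$ satisfies~\eqref{close}, and $\rho(x(t))\le C\rho(x(0))$ on $[0,\eps]$ for small $x(0)$. This proves the lemma, with $\lambda'=-\eps^{-1}\ln q$.
\end{proof}

\subsection{Stabilization of system~\eqref{sys} by homogeneous feedback}

\begin{theorem}\label{T1}
Let system~\eqref{sys} satisfy~\eqref{rank}, and let $\eps>0$, $\lambda\ge0$. The following statements are equivalent:
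\begin{itemize}
\item[\rm(a)] every real $\sigma\ge e^{-\lambda\eps}$ belongs to $\Sigma_\eps$;
\item[\rm(b)] system~\eqref{sys} has a homogeneous trigonometric $(\eps,\lambda)$-stabilizer;
\item[\rm(c)] system~\eqref{sys} has a homogeneous $(\eps,\lambda)$-stabilizer.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Choose $\theta_*>e^{\lambda\eps}$ so that $(e^{\lambda\eps},\theta_*]$ does not meet $\Theta_0$. Lemmas~\ref{Lpath} and~\ref{Ldesign}(i) give (b), and (b) implies (c).

Let $h$ be as in (c), and put $P(z)=G(z,h(\cdot,z))$. This map commutes with $\delta_s$ for $s>0$. By~\eqref{limit}, it is the locally uniform limit of the rescaled one-period maps of~\eqref{sys}. Therefore
$$
\rho(P^j(z))\le Ce^{-\lambda'\eps j}\rho(z),\qquad \lambda'>\lambda.
$$
Suppose that $z=\delta_\theta P(z)$ with $z\ne0$ and $0\le\theta\le e^{\lambda\eps}$. Then $\theta>0$ and $\rho(P^j(z))=\theta^{-j}\rho(z)$, which contradicts the estimate. Hence, for these $\theta$, the maps $z-\delta_\theta P(z)$ have the same degree on $\{\rho<1\}$ as the identity. Lemma~\ref{Ldeg} gives (a).
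\end{proof}

Condition (a) resembles the Hautus test~\cite{Hau69}. The dilation $\delta_\sigma$ takes the place of $\sigma I$, and only real $\sigma$ occur.

\subsection{Stabilization of system~\eqref{sys} by general continuous feedback}

If the feedback need not be homogeneous, the period matters only through the single value $\sigma=1$.

\begin{theorem}\label{T2}
Let system~\eqref{sys} satisfy~\eqref{rank}, and let $n\ge5$ or $\operatorname{rank}B\ge2$. For $\eps>0$ and $\lambda\ge0$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $1\in\Sigma_\eps$, and every state of~\eqref{pp} is the initial point of a trajectory with $e^{\lambda t}\rho(z(t))\to0$;
\item[\rm(b)] some trigonometric feedback is an $(\eps,\lambda)$-stabilizer for every system with principal part~\eqref{pp}, in particular for~\eqref{sys};
\item[\rm(c)] for some continuous $\eps$-periodic feedback, the origin is Lyapunov stable for the $\pi_\eps$-solutions of~\eqref{pp}, and $e^{\lambda t}\rho(z(t))\to0$ for all small initial states.
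\end{itemize}
\end{theorem}

For $\lambda=0$, statement (c) is ordinary asymptotic stabilizability of~\eqref{pp} in the sampling sense. So (a) is the weakest possible sufficient condition among those that depend only on the principal part.

\begin{proof}
System~\eqref{pp} is its own principal part, so (b) implies (c).

Assume (c). The second part of (a) follows by scaling. The origin is an asymptotically stable fixed point of the continuous map $P(z)=G(z,h(\cdot,z))$. Such a fixed point has index one, that is, $z-P(z)$ has degree one on small balls about it~\cite{KZ84}. Lemma~\ref{Ldeg} gives $1\in\Sigma_\eps$.

Assume (a). We first produce regular trajectories on long intervals. By Lemmas~\ref{Luniv} and~\ref{Lcorr}, all states with $\rho(z)\le\eta$, for some $\eta>0$, can be steered to a single point in time $1$ by controls depending continuously on $z$. Continue from that point along a trajectory given by (a). For arbitrary $z\ne0$, apply this to $\delta_s^{-1}z$ with $s=\rho(z)/\eta$ and scale back. For a large $T_0$ we obtain a continuous homogeneous choice of controls on $[0,T_0]$ with
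$$
\rho(z(T_0))\le\tfrac12e^{-\lambda T_0}\rho(z(0)).
$$
Iterating it and stopping at time $T$, we get, for every sufficiently large $T$, a continuous map $\kappa_T$ with $\rho(G_T(z,\kappa_T(z)))<e^{-\lambda T}\rho(z)$ for $z\ne0$. The homotopy used in Theorem~\ref{T1} shows that Lemma~\ref{Ldeg} applies on $[0,T]$ to every $\sigma\ge e^{-\lambda T}$.

Choose $\theta_*>e^{\lambda\eps}$ so that $(e^{\lambda\eps},\theta_*]$ does not meet $\Theta_1$. We need a regular $\theta$-profile for each $\theta\in\Theta_1\cap(0,e^{\lambda\eps}]$. For $\theta=1$ a constant one exists, since $1\in\Sigma_\eps$. For the other values put
$$
T=\frac{\eps\ln\Lambda}{|\ln\theta|},\qquad \sigma=\theta^{-T/\eps}\in\{\Lambda,\Lambda^{-1}\}.
$$
Then $\sigma\ge e^{-\lambda T}$, and a single large $\Lambda$ makes all these finitely many $T$ sufficiently large.

Apply Lemma~\ref{Ldeg} with a partition of mesh at most $\eps/2$. Extend the resulting trajectory $\gamma$ and its control $v$ to $\R$ by
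$$
\gamma(t+T)=\delta_\sigma\gamma(t),\qquad v(t+T)=\sigma v(t).
$$
Then $\gamma$ is regular on every interval of length $\eps$. For $s=\theta^{-t/\eps}$, $t\in\R$, define
$$
c(s)=\delta_s^{-1}\gamma(t),\qquad u(s)=s^{-1}v(t-\eps+\cdot\,).
$$
These functions are continuous, with values in $\R^n$ and $L^1(0,\eps)$, and invariant under $s\mapsto\Lambda s$. Since $\delta_\theta c(\theta s)=\delta_s^{-1}\gamma(t-\eps)$, they form a regular $\theta$-profile. Lemmas~\ref{Lpath} and~\ref{Ldesign} now give (b).
\end{proof}

\begin{remark}
The restriction on $n$ and $B$ is used only for {\rm(a)}$\Rightarrow${\rm(b)}. We do not prove this implication when $\operatorname{rank}B=1$ and $n\le4$. Theorem~\ref{T1} has no such restriction.
\end{remark}

\subsection{Stabilization of system~\eqref{sys} under bracket and frequency conditions}

For $v\in\R^m$ put $f_v=\sum v_if_i$. Let $\mathcal C\subset V_2/V_1$ be the convex cone generated by the classes of
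\begin{equation}\label{gen}
[f_i,f_j](0),\quad 1\le i,j\le m,\qquad\text{and}\qquad [f_v,[f_v,f_0]](0),\quad v\in\R^m.
\end{equation}
Let $\mathcal C_\eps$ be the convex cone generated by $e^{tA_2}\mathcal C$, $0\le t\le\eps$. For $r=1$ we set $n_2=0$.

\begin{proposition}\label{Pbr}
Let $\sigma>0$. Suppose that $\sigma^k$ is not an eigenvalue of $e^{\eps A_k}$ for any even $k\ge4$, and that
\begin{equation}\label{cone}
\operatorname{range}(\sigma^2I-e^{\eps A_2})+\mathcal C_\eps=\R^{n_2}.
\end{equation}
Then $\sigma\in\Sigma_\eps$.
\end{proposition}

\begin{proof}
A \emph{loop} on $[t_1,t_2]\subset[0,\eps]$ is a control supported in this interval that takes $z_1(t_1)=0$ to $z_1(t_2)=0$. The \emph{effect} of a control is the value $z_2(\eps)$ for $z(0)=0$. If loops $v_j$ on disjoint intervals have effects $e_j$, then $\sum a_jv_j$ has effect $\sum a_j^2e_j$.

Let $g$ be one of the generators~\eqref{gen}. We claim that $e^{(\eps-t_1)A_2}g$ is a limit of effects of loops on $[t_1,t_2]$. Consider only the first two blocks of~\eqref{pp}, where brackets containing three control fields vanish. The commutator of the flows of $F_i$ and $F_j$ is the flow of the constant field $[F_i,F_j]$. For $X=\sqrt2\sum v_iF_i$, the map $e^{-aX}\circ e^{a^{-2}F_0}\circ e^{aX}$ is the time-one flow of
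$$
a^{-2}F_0+a^{-1}[X,F_0]+\tfrac12[X,[X,F_0]].
$$
Letting $a\to\infty$ and approximating jumps by short pulses, we see in both cases that points arbitrarily close to $(0,g)$ are reached from $0$ in arbitrarily short time. The first block is a controllable linear system, so a small control on the rest of $[t_1,t_2]$ removes the error in $z_1$. This proves the claim.

By~\eqref{cone}, finitely many vectors $e^{tA_2}g$ positively span the quotient of $\R^{n_2}$ by $\operatorname{range}(\sigma^2I-e^{\eps A_2})$. This property survives small perturbations of the vectors. For each $i=0,\dots,n$, choose loops $v_{i1},v_{i2},\dots$ whose effects are close to these vectors, and a loop $v_{i0}$ that begins with a universal control. Take all these loops on pairwise disjoint intervals. For suitable $\alpha_{ij}\ge0$ and $\zeta_i\in\R^{n_2}$, the control
$$
w_i=v_{i0}+\sum_{j\ge1}\sqrt{\alpha_{ij}}\,v_{ij}
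$$
has effect $(\sigma^2I-e^{\eps A_2})\zeta_i$.

For $a$ in the unit sphere of $\R^{n+1}$, the control $u_a=\sum a_iw_i$ is universal. Put $z_k(0)=0$ for odd $k$, and $z_2(0)=\sum a_i^2\zeta_i$, so that $z_2(\eps)=\sigma^2z_2(0)$. For even $k\ge4$, the equations $z_k(\eps)=\sigma^kz_k(0)$ determine $z_k(0)$ successively and uniquely. Replacing $a$ by $-a$ replaces this trajectory by $\delta_{-1}z$. Hence the odd blocks of $z(\eps)$ are odd continuous functions of $a$. By the Borsuk--Ulam theorem they have a common zero, and there $z(\eps)=\delta_\sigma z(0)$.
\end{proof}

\begin{corollary}\label{Cor}
Let system~\eqref{sys} satisfy~\eqref{rank}.
\begin{itemize}
\item[\rm(a)] If $r\le3$ and $\mathcal C=V_2/V_1$, then a homogeneous trigonometric $(\eps,\lambda)$-stabilizer exists for all $\eps>0$ and $\lambda\ge0$.
\item[\rm(b)] Suppose that every real left eigenvector of $A_2$ with a nonnegative eigenvalue takes both signs on $\mathcal C$, and that no $A_k$ with even $k\ge4$ has a real nonnegative eigenvalue. Then a homogeneous trigonometric $(\eps,0)$-stabilizer exists whenever $\eps\operatorname{Im}\mu\notin2\pi\mathbb Z$ for all nonreal eigenvalues $\mu$ of $A$, in particular for all small $\eps$.
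\end{itemize}
The hypothesis of {\rm(b)} holds if $\operatorname{rank}(\mu I-A,B)=n$ for all real $\mu\ge0$.
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{Pbr} and Theorem~\ref{T1}. In (b), let $\sigma\ge1$. By the choice of $\eps$, the left kernel of $\sigma^kI-e^{\eps A_k}$ equals that of $\mu I-A_k$ with $\mu=k\eps^{-1}\ln\sigma\ge0$. It is trivial for even $k\ge4$. If~\eqref{cone} failed, separation would give a nonzero row in this kernel, for $k=2$, that is nonnegative on $\mathcal C$. This is excluded, so the same two results apply. Finally, the last rank condition says that $A$ has no real nonnegative eigenvalue on $\R^n/V_1$.
\end{proof}

The sign condition in (b) is analogous to Brammer's condition for linear systems with positive controls~\cite{Bra72}.

\begin{remark}
The hypotheses of~\cite[Proposition~1]{ZG19} give $V_1=\R^n$. Under those of~\cite[Proposition~2]{ZG19}, $\R^n$ is spanned by some of the $f_i(0)$ and by vectors
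$$
b=[f_{l_1},[f_{l_2},f_0]](0)+[f_{l_2},[f_{l_1},f_0]](0)
$$
for which $[f_{l_1},[f_{l_1},f_0]](0)+[f_{l_2},[f_{l_2},f_0]](0)=0$. Taking $f_v=f_{l_1}\pm f_{l_2}$ in~\eqref{gen} gives $\pm b$. So both situations fall under Corollary~\ref{Cor}{\rm(a)}, which yields every period and every exponential rate, with a different feedback.
\end{remark}

For $r=2$, a simple resonance can be decided exactly. Frequency conditions for the controllability of quadratic systems appear in~\cite{Bro13}. Here only a lattice of frequencies is relevant.

\begin{proposition}\label{Pfr}
Let $r=2$, and let the left kernel of $\sigma^2I-e^{\eps A_2}$ be spanned by one row $p\ne0$. Put $\mu=2\eps^{-1}\ln\sigma$, and let $H$ be the Hermitian extension of the quadratic form $pQ_2(z_1,u)$. Then $\sigma\in\Sigma_\eps$ if and only if $H$ takes both signs on the set of complex pairs $(\zeta,v)$ such that
$$
\Big(\frac\mu2+\frac{2\pi\ii j}{\eps}\Big)\zeta=A_1\zeta+Bv\qquad\text{for some }j\in\mathbb Z.
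$$
\end{proposition}

\begin{proof}
The kernel is invariant under $A_2$, so $pA_2=\mu p$. On the linear space of solutions $(z_1,u)$ of the first block with $z_1(\eps)=\sigma z_1(0)$, consider the quadratic form
$$
\mathcal J=\int_0^\eps e^{-\mu t}pQ_2(z_1,u)\,dt=\sigma^{-2}pz_2(\eps)-pz_2(0).
$$
The equation $z_2(\eps)=\sigma^2z_2(0)$ can be solved for $z_2(0)$ exactly when $\mathcal J=0$.

If $\sigma\in\Sigma_\eps$, regularity lets us move $pz_2(\eps)$ in either direction while keeping $z(0)$ and $z_1(\eps)$ fixed. So $\mathcal J$ takes both signs. Conversely, take two solutions on which $\mathcal J$ has opposite signs. Replace both controls by the same $w$ from Lemma~\ref{Luniv} on a short initial interval, and restore $z_1(\eps)$ by small corrections on $[\eps/2,\eps]$. The signs persist. The segment joining the two solutions contains a zero of $\mathcal J$, and its control is universal.

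Finally, $e^{-\mu t/2}(z_1,u)$ is a periodic solution of a linear system, and its Fourier coefficients $(\zeta_j,v_j)$ satisfy the displayed relation. Finite Fourier sums are dense among these solutions by Fej\'er's theorem, and for them $\mathcal J=\eps\sum_jH(\zeta_j,v_j)$. Since the coefficients with $j\ge0$ can be chosen independently, $\mathcal J$ and $H$ take the same signs.
\end{proof}

\section{EXAMPLES}

\subsection{Stabilization of a gyrostat by one torque}

Consider a rigid body with inertia matrix $J=J^\top>0$ that carries a rotor of constant momentum $\varkappa b$:
$$
J\dot x=(Jx+\varkappa b)\times x+uJb,\qquad x\in\R^3,\quad u\in\R.
$$
Assume that $\varkappa\ne0$ and $Jb\times b\ne0$. Here $f_1=b$ and $Ax=\varkappa J^{-1}(b\times x)$, so $V_1=\R b$. The vector
$$
[f_1,[f_1,f_0]](0)=2J^{-1}(Jb\times b)
$$
does not belong to $V_1$. Hence the system is not STLC~\cite[Proposition~6.3]{Sus83}, and neither~\cite{Cor95} nor~\cite[Propositions~1, 2]{ZG19} applies.

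The matrix $A$ has rank two and is skew-adjoint for the inner product defined by $J$. It therefore acts on $\R^3/V_1$ with nonzero imaginary eigenvalues, and $V_2=\R^3$. If $e^{\eps A_2}\ne I$, then $\sigma^2I-e^{\eps A_2}$ is invertible for all $\sigma>0$. If $e^{\eps A_2}=I$, then $e^{tA_2}$ makes at least one full turn on $[0,\eps]$, so $\mathcal C_\eps=\R^2$. By Proposition~\ref{Pbr} and Theorem~\ref{T1}, the gyrostat has a homogeneous trigonometric $(\eps,\lambda)$-stabilizer for all $\eps>0$ and $\lambda\ge0$.

\subsection{Stabilization of a system with forbidden periods}

Let $0\le\mu<2\beta<2$, and consider
\begin{equation}\label{ex}
\begin{gathered}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1,\qquad \dot x_4=x_2,\\
\dot x_5=\mu x_5+(x_1+x_4)^2+(x_2-x_3)^2-\beta^2(x_3^2+x_4^2),
\end{gathered}
\end{equation}
where the $x_i$ are now scalars. The fields $f_1$, $f_2$, $[f_1,f_0]$, $[f_2,f_0]$, $[f_1,[f_1,f_0]]$ span $\R^5$, so the general rank condition of~\cite{ZG19} holds. The system is its own principal part, with weights $(1,1,1,1,2)$.

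By Proposition~\ref{Pbr}, only $\sigma=e^{\mu\eps/2}$ has to be tested. With $w=x_3+\ii x_4$, the quadratic term equals $|\dot w-\ii w|^2-\beta^2|w|^2$. For $w=e^{\mu t/2}\sum_jw_je^{2\pi\ii jt/\eps}$, the form in the proof of Proposition~\ref{Pfr} is
$$
\mathcal J=\eps\sum_{j\in\mathbb Z}\Big(\big(\tfrac{2\pi j}{\eps}-1\big)^2-\gamma^2\Big)|w_j|^2,\qquad \gamma=\sqrt{\beta^2-\mu^2/4}\in(0,1).
$$
It takes both signs exactly when $\eps$ belongs to
$$
\mathcal E=\bigcup_{j\ge1}\Big(\frac{2\pi j}{1+\gamma},\,\frac{2\pi j}{1-\gamma}\Big).
$$
By Theorem~\ref{T1}, a homogeneous $(\eps,\lambda)$-stabilizer exists if and only if $\eps\in\mathcal E$, whatever $\lambda\ge0$ is. For $\eps\notin\mathcal E$, Theorem~\ref{T2} distinguishes two cases.

If $\mu=0$, then $1\notin\Sigma_\eps$, and no continuous $\eps$-periodic feedback makes the $\pi_\eps$-solutions of~\eqref{ex} asymptotically stable. In particular, all small periods are forbidden.

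If $\mu>0$, then $1\in\Sigma_\eps$. The decaying trajectories required in Theorem~\ref{T2}(a) are supplied by any period in $\mathcal E$. So a trigonometric $(\eps,\lambda)$-stabilizer exists for every $\lambda$, but it cannot be homogeneous. For time-invariant feedback, a gap of this kind was found in~\cite{SA96b}.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{Lcoord}]
Terms of order $o(\|x\|^r)$ keep this order under smooth changes of coordinates and do not contribute to~\eqref{limit}. So we may assume that the $f_i$ are polynomials. Choose a finite subfamily $\mathcal X$ of the $g_{ij}$ that contains $f_1,\dots,f_m$ and whose $r$-jets at $0$ span those of all the $g_{ij}$. Its brackets of length at most $k\le r$ span $V_k$ at $0$.

Say that a function $\varphi$ has order at least $d$ if $X_1\cdots X_l\varphi(0)=0$ for all $X_1,\dots,X_l\in\mathcal X$ and $0\le l<d$. We use the theorem on privileged coordinates~\cite[Section~4]{Bel96}. It provides smooth local coordinates $x_k\in\R^{n_k}$, of weight $k$, in which a smooth function has order at least $d$ if and only if all monomials of its Taylor series have weight at least $d$.

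Let $\varphi$ be a component of $x_k$. Then $f_i\varphi$ has order at least $k-1$ for $i\ge1$. Moreover, for $l<k$,
$$
X_1\cdots X_lf_0\varphi=f_0X_1\cdots X_l\varphi+\sum_{j=1}^lX_1\cdots[X_j,f_0]\cdots X_l\varphi .
$$
The first term vanishes at $0$ because $f_0(0)=0$. The others vanish there because the $r$-jet of $[X_j,f_0]$ is a combination of jets from $\mathcal X$. Thus $f_0\varphi$ has order at least $k$.

Taylor's formula now gives~\eqref{limit}, with convergence of all derivatives, and the triangular homogeneous form of the limit. For a bracket $g$ of length $k$, the fields $s^k\delta_s^{-1}g(\delta_sz)$ converge to the same bracket of the $F_i$. Hence the blocks of $g(0)$ of index greater than $k$ vanish, which identifies $V_k$ by a dimension count. The blocks of the limit of index at most $k$ are as stated. Finally, the coefficient of $z_k$ in the $k$-th block of $F_0$ is the $k$-th diagonal block of $A$, which represents $A_k$.
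\end{proof}

\begin{proof}[Proof of Lemma~\ref{Luniv}]
A trajectory is regular if and only if no nonzero solution $\psi$ of the adjoint variational equation satisfies $\psi(t)F_i(z(t))\equiv0$ for all $i\ge1$.

Fix an initial state. Among piecewise constant controls of duration less than $\tau$, choose one for which the space of such $\psi$ has the least dimension. Suppose that it contains some $\psi\ne0$. By minimality, $\psi$ annihilates the $F_i$ along every piecewise constant extension of total duration less than $\tau$. Consider the linear space of smooth fields $X$ with $\psi X=0$ at the end of every such extension. It contains $F_1,\dots,F_m$. Differentiation along one more piece with a constant control $v$ shows that it is invariant under $X\mapsto[F_0+\sum v_iF_i,X]$ for every $v$. So it contains the Lie ideal generated by $F_1,\dots,F_m$, which spans $\R^n$ by Lemma~\ref{Lcoord}. This contradiction shows that the chosen control is regular from the given state.

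For a fixed control, the nonregular initial states form the zero set of the determinant of the controllability Gramian, which is a polynomial in the initial state. If this set is nonempty, the preceding argument lets us append a short piece that makes it strictly smaller, keeping the duration below $\tau$. By Hilbert's basis theorem, the set is empty after finitely many steps. Extend the control by zero to $[0,\tau]$ and multiply it by a small positive constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lcorr}]
The derivative of $G_T$ in $u$ at $(z_\alpha,u_\alpha)$ has the form $v\mapsto\int_0^TK_\alpha(t)v(t)\,dt$, with a matrix $K_\alpha(t)$ continuous in $(\alpha,t)$. Seek $U=u_\alpha+K_\alpha^\top p$ with $p\in\R^n$. The derivative of $G_T(z_\alpha,U)$ in $p$ at $p=0$ is the invertible Gramian $\int_0^TK_\alpha K_\alpha^\top dt$. By compactness, the implicit function theorem applies on balls whose radii do not depend on $\alpha$. Its unique small solution $p(\alpha,z,z')$ is continuous. Regularity persists if $\eta$ is small.
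\end{proof}

\begin{proof}[Proof of Lemma~\ref{Ldeg}]
In each interval of the partition, replace $\kappa(z)$ on a fixed subinterval of length $\tau$ by a translate of the control $w$ of Lemma~\ref{Luniv}. Denote the result by $\kappa_\tau(z)$. The set $\kappa(\overline\Omega)$ is compact in $L^1$, so $\kappa_\tau\to\kappa$ uniformly as $\tau\to0$. For small $\tau$, the map $z-\delta_\sigma^{-1}G_T(z,\kappa_\tau(z))$ still has nonzero degree on $\Omega$. Any of its zeros gives the required trajectory.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BM26} K.~Beauchard and F.~Marbach, Factor-parity Hall sets and controllability: a classification of good and bad brackets, arXiv:2609.04056, 2026.

\bibitem{Bel96} A.~Bella\"iche, The tangent space in sub-Riemannian geometry, in \emph{Sub-Riemannian Geometry}, Birkh\"auser, 1996.

\bibitem{Bra72} R.~F.~Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10, 1972.

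\bibitem{Bro83} R.~W.~Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.

\bibitem{Bro13} R.~W.~Brockett, Controllability with quadratic drift, \emph{Math. Control Relat. Fields} 3, 2013.

\bibitem{Cor95} J.-M.~Coron, On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law, \emph{SIAM J. Control Optim.} 33, 1995.

\bibitem{Cor07} J.-M.~Coron, \emph{Control and Nonlinearity}, AMS, 2007.

\bibitem{CR17} J.-M.~Coron and I.~Rivas, Quadratic approximation and time-varying feedback laws, \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{CRX17} J.-M.~Coron, I.~Rivas, and S.~Xiang, Local exponential stabilization for a class of Korteweg--de Vries equations by means of time-varying feedback laws, \emph{Anal. PDE} 10, 2017.

\bibitem{CT04} J.-M.~Coron and E.~Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43, 2004.

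\bibitem{Gru00} L.~Gr\"une, Homogeneous state feedback stabilization of homogeneous systems, \emph{SIAM J. Control Optim.} 38, 2000.

\bibitem{GHZ26} V.~Grushkovskaya, M.~Hrani\v{c}kov\'a, and A.~Zuyev, Hyperexponential stabilization of nonholonomic systems by oscillating controls, arXiv:2611.15324, 2026.

\bibitem{GZ24} V.~Grushkovskaya and A.~Zuyev, Design of stabilizing feedback controllers for high-order nonholonomic systems, \emph{IEEE Control Syst. Lett.} 8, 2024.

\bibitem{Hau69} M.~L.~J.~Hautus, Controllability and observability conditions of linear autonomous systems, \emph{Indag. Math.} 31, 1969.

\bibitem{Her91} H.~Hermes, Nilpotent and high-order approximations of vector field systems, \emph{SIAM Rev.} 33, 1991.

\bibitem{KZ84} M.~A.~Krasnosel'ski\u{\i} and P.~P.~Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.

\bibitem{MM97} R.~T.~M'Closkey and R.~M.~Murray, Exponential stabilization of driftless nonlinear control systems using homogeneous feedback, \emph{IEEE Trans. Automat. Control} 42, 1997.

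\bibitem{MPS99} P.~Morin, J.-B.~Pomet, and C.~Samson, Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop, \emph{SIAM J. Control Optim.} 38, 1999.

\bibitem{MS99} P.~Morin and C.~Samson, Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics, \emph{ESAIM Control Optim. Calc. Var.} 4, 1999.

\bibitem{SA96a} R.~Sepulchre and D.~Aeyels, Homogeneous Lyapunov functions and necessary conditions for stabilization, \emph{Math. Control Signals Systems} 9, 1996.

\bibitem{SA96b} R.~Sepulchre and D.~Aeyels, Stabilizability does not imply homogeneous stabilizability for controllable homogeneous systems, \emph{SIAM J. Control Optim.} 34, 1996.

\bibitem{Son92} E.~D.~Sontag, Universal nonsingular controls, \emph{Systems Control Lett.} 19, 1992.

\bibitem{Sus83} H.~J.~Sussmann, Lie brackets and local controllability: a sufficient condition for scalar-input systems, \emph{SIAM J. Control Optim.} 21, 1983.

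\bibitem{Sus87} H.~J.~Sussmann, A general theorem on local controllability, \emph{SIAM J. Control Optim.} 25, 1987.

\bibitem{ZG19} A.~Zuyev and V.~Grushkovskaya, On stabilization of nonlinear systems with drift by time-varying feedback laws, arXiv:1904.10219, 2019.

\end{thebibliography}
\end{document}
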